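# Constrained Contextual Bandits from a Model of the Optimal Index Alone: Regret Exponents for Polynomial-Time Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based algorithms for stochastic constrained contextual bandits (CCB) assume a correct model for the reward and for every cost. Yet the optimal policy is greedy for a single function, the Lagrangian index at the optimal price. We assume a model for this index only. The price is unknown and bounded, and the reward and the $m$ costs are otherwise arbitrary.

Under a margin condition with known exponent $\alpha$, and for fixed $m$, we give a polynomial-time reduction to online regression. With two actions, its regret and constraint violation are $\tilde O(T^{\theta_*}U^{1-\theta_*})$, where $U$ is the regret of the regression oracle and
$$\theta_*=\max\Big\{\frac12,\ \frac{2+\beta_*}{2+\alpha+\beta_*}\Big\},\qquad \beta_*=\min\Big\{\alpha,\frac{m-1}{2}\Big\}.$$
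The same bound holds for any fixed number of actions when $m\ge 2\alpha+1$. If learning parity with noise is hard, no polynomial-time algorithm improves the exponent of $T$, although unrestricted computation attains $1/2$ for finite classes. For two actions and $\alpha=1$, the optimal polynomial-time exponents are thus $2/3$, $5/7$ and $3/4$ for one, two, and three or more constraints.

## 1. Introduction

In a constrained contextual bandit, a learner observes a context, chooses an action, and receives a reward together with a vector of costs. It seeks a large total reward while keeping the total costs within their limits. Typical examples are deciding which customers receive a discount under a budget, and which patients receive a scarce treatment.

The standard approach with general function classes fits a reward model $f$ and a cost model $g$, and explores around the index $f-\langle\lambda,g\rangle$ for a running price $\lambda$ (Han et al., 2023; Slivkins et al., 2023). The LOE2D algorithm of Guo and Liu (2024) sets the price by a virtual queue. It attains regret and violation $\tilde O(T^{3/4}U^{1/4})$, and its authors conjecture that this is optimal when the feasibility margin vanishes. Later work reaches $\tilde O(\sqrt T)$ with optimistic oracles (Guo et al., 2025; Ben Yahmed, 2026).

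These guarantees require both models to be correct, which amounts to modelling the index at every price. The optimal policy uses the index at one price $\lambda^*$. A cost with price zero does not enter that index. Neither does any irregular component of the costs that the reward repays at the rate $\lambda^*$. This raises a question:

*Is a model of the optimal index enough to learn a constrained contextual bandit, and what is lost by giving up the separate reward and cost models?*

We show that the $\sqrt T$ statistical rate survives and that the loss is computational. With two actions, or with $m\ge2\alpha+1$, we determine the resulting exponent exactly.

- **Algorithm design.** We introduce PE2D, for Price Elimination Based Estimation to Decision. It regresses the index at many candidate prices. It then merges the fits into one model that is affine in the price and accurate at $\lambda^*$. With two actions, it suffices to explore at a few prices whose convex hull approximates that of all surviving prices.
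- **Theoretical analysis.** Under a bounded price and a margin condition, we prove the upper bound in the abstract. Assuming hardness of learning parity with noise (LPN), we prove a lower bound with exponent $\theta_*$ for all polynomial-time algorithms. The quantity $(m-1)/2$ has the same origin in both bounds: approximating a convex body in $\mathbb R^m$ within distance $s$ takes order $s^{-(m-1)/2}$ vertices.
- **Many constraints.** Under LPN, no algorithm that is polynomial in both $m$ and $T$ has regret $\mathrm{poly}(m)T^{1-\delta}$, even for a linear index.

**Table 1.** Rates up to logarithms. The last four rows assume a bounded optimal price. Under LPN, the exponent of $T$ in each PE2D row is optimal for polynomial time.

| Algorithm | Modelled functions | Further conditions | Regret and violation |
|---|---|---|---|
| LOE2D | reward and cost | none | $T^{3/4}U^{1/4}$ |
| Guo et al. (2025) | reward and cost | optimistic oracles | $\sqrt T$ |
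| Enumeration (Proposition 3) | optimal index | time proportional to $\lvert\mathcal H\rvert$ | $\sqrt{T\log\lvert\mathcal H\rvert}$ |
| PE2D, $m=1$ | optimal index | $\alpha=1$, two actions | $T^{2/3}U^{1/3}$ |
| PE2D, $m=2$ | optimal index | $\alpha=1$, two actions | $T^{5/7}U^{2/7}$ |
| PE2D, $m\ge3$ | optimal index | $\alpha=1$ | $T^{3/4}U^{1/4}$ |

### Related works

**Contextual bandits.** Foster and Rakhlin (2020) reduce contextual bandits to online regression. Our policy evaluation step adapts the low-variance designs of Dudík et al. (2011), using a counting potential as in Xu and Zeevi (2020). The margin condition is standard (Audibert and Tsybakov, 2007; Perchet and Rigollet, 2013). Sampling in shrinking bands around a decision boundary comes from active learning (Balcan et al., 2007).

**Constrained contextual bandits.** Recent regression-based work treats adversarial contexts (Sarkar and Sinha, 2026), violation without cancellation (Pandit et al., 2026), and stage-wise constraints (Hu et al., 2025). It also relies on reward and cost models. Agrawal et al. (2016) avoid such models for knapsack constraints by using a classification oracle. We know of no earlier regression-based guarantee that assumes only the optimal index to be realizable.

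**Computational hardness.** Our assumption is analogous to realizability of the optimal value function in reinforcement learning, where Kane et al. (2022) prove a computational–statistical gap. Our reductions use the correlation between parity and majority. Kalai et al. (2008) used it to relate LPN to agnostic learning of halfspaces.

## 2. Problem Formulation

**Stochastic constrained contextual bandits.** Contexts $x_t$ are i.i.d. from an unknown law $\mathbb P$. The learner chooses one of $A$ actions and observes $y_t=(r_t,c_t)\in[-1,1]^{1+m}$. Given $(x_t,a_t)$, this vector has a fixed law with mean $(f(x_t,a_t),g(x_t,a_t))$.

A policy $\pi$ maps contexts to distributions over actions. Write $F(\pi)$ for its mean reward and $G(\pi)\in\mathbb R^m$ for its mean cost. The benchmark is
$$\nu^*=\max\{F(\pi):G(\pi)\le0\},\tag{1}$$
taken over all policies. We assume it has a solution $\pi^*$.

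**Regret and constraint violation.** We use
$$\mathcal R(T)=T\nu^*-\mathbb E\sum_{t=1}^Tf(x_t,a_t),\qquad \mathcal V(T)=\max_i\mathbb E\sum_{t=1}^Tg_i(x_t,a_t).$$

**Online regression oracle.** Fix a known bound $\Lambda$. Put $B=1+\Lambda$ and $\mathcal D=\{\lambda\ge0:\|\lambda\|_1\le\Lambda\}$. Let $\mathcal H$ be a class of functions of $(x,a)$ with values in $[-B,B]$.

**Assumption 1.** On any sequence of at most $T$ inputs $(x_t,a_t)$ with labels $Y_t\in[-B,B]$, the oracle produces predictors $h_t$ with values in $[-B,B]$. Each depends only on the earlier examples, and
$$\sum_t(h_t(x_t,a_t)-Y_t)^2\le\inf_{h\in\mathcal H}\sum_t(h(x_t,a_t)-Y_t)^2+U,$$
where $U\ge\log T$ is known.

**The optimal index.** For $\lambda\in\mathcal D$, let $w_\lambda=(1,-\lambda)$ and $L_\lambda=f-\langle\lambda,g\rangle$.

**Assumption 2.** There is an unknown $\lambda^*\in\mathcal D$ such that $L^*=L_{\lambda^*}$ satisfies $\mathbb E\max_aL^*(x,a)=\nu^*$. Some $h^*\in\mathcal H$ has $\|h^*-L^*\|_\infty^2\le U/T$.

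The first sentence says that $\lambda^*$ is a Lagrange multiplier for (1). Slater's condition with margin $\varepsilon$ provides one with $\Lambda=2/\varepsilon$. The second sentence includes the exact case $L^*\in\mathcal H$, and a known approximation error can be absorbed by increasing $U$.

The *gap* of a vector is its largest entry minus its second largest. Let $\Delta(x)$ be the gap of $L^*(x,\cdot)$.

**Assumption 3.** For known $\alpha,C_0>0$, we have $\mathbb P(\Delta(x)\le t)\le C_0t^\alpha$ for all $t>0$.

A gap with bounded density gives $\alpha=1$. Since $\nu^*\le F(\pi^*)-\langle\lambda^*,G(\pi^*)\rangle\le\nu^*$, the policy $\pi^*$ is almost surely greedy for $L^*$.

**A single loss.** Define
$$\ell(\pi)=\nu^*-F(\pi)+B\max_iG_i(\pi)^+.$$
Assumption 2 gives $\nu^*-F(\pi)\ge-\Lambda\max_iG_i(\pi)^+$. Hence
$$\ell(\pi)\ge\max\{0,\ \nu^*-F(\pi),\ \max_iG_i(\pi)\}.\tag{2}$$
The loss is convex and vanishes at $\pi^*$. It is $2(1+B)$-Lipschitz for $\mathrm{dist}(\pi,\pi')=\mathbb E_x\mathrm{TV}(\pi(\cdot|x),\pi'(\cdot|x))$.

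Except in Theorem 4, the parameters $A,m,\alpha,\Lambda,C_0$ are fixed. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend on them.

## 3. Price Elimination Based Estimation to Decision

Set
$$\beta=\begin{cases}\min\{\alpha,(m-1)/2\},&A=2,\\ \min\{\alpha,m\},&A\ge3,\end{cases}\qquad \kappa=\max\{\alpha,2+\beta\},\qquad\theta=\frac{\kappa}{\alpha+\kappa}.$$

A *model* is a map $\hat y$ from pairs $(x,a)$ to $[-1,1]^{1+m}$. At price $\lambda$ it defines an index $\hat L_\lambda=\langle w_\lambda,\hat y\rangle$, a gap $\hat\Delta_\lambda(x)$, and a greedy policy $\pi_\lambda$, with ties broken in a fixed order. For the model $\hat y_k$ we add a subscript $k$.

**PE2D Framework**

**Initialization.** Let $C_1,C_2$ be sufficiently large constants and put $\bar U=C_1U\log T$. Let $s_k=2^{-k}$. Let $k^*$ be the least $k\ge0$ with $s_k\le(\bar U/T)^{1/(\alpha+\kappa)}$, and set
$$s=s_{k^*},\qquad n_k=\lceil\bar Us^{-\alpha}s_k^{-\kappa}\rceil.$$
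Let $W_0\subset\mathcal D$ be a $1/T$-net in $\ell_1$ of size $O(T^m)$, and let $\hat y_0=0$.

For $k=0,\dots,k^*-1$:

- **Exploration design.** Let $\rho_0$ be the uniform policy. For $k\ge1$, construct $\rho_k$ from $(\hat y_k,W_k,s_k)$ as in Lemma 8.

- **Index estimation.** For $n_0+\dots+n_k$ rounds, play the mixture of $\rho_0,\dots,\rho_k$ with weights proportional to $n_0,\dots,n_k$. Fit $\hat y_{k+1}$ on these rounds as in Lemma 7.

- **Policy evaluation.** Put $M=\lceil s_k^{-\alpha}\rceil$ and select $\lambda_1,\dots,\lambda_M\in W_k$ as follows. Let $N_i(x,a)=1+\#\{j\le i:\pi_{k,\lambda_j}(x)=a\}$. The price $\lambda_i$ maximizes the average of $1/N_{i-1}(x,\pi_{k,\lambda}(x))$ over the contexts just collected. Play
$$\sigma_k(a|x)=N_M(x,a)/(A+M)$$
for $n_k$ new rounds. For $\lambda\in W_k$, let $(\hat F_\lambda,\hat G_\lambda)$ be the average of $\mathbf 1\{a_t=\pi_{k,\lambda}(x_t)\}\,y_t/\sigma_k(a_t|x_t)$. Put $\hat J_\lambda=\hat F_\lambda-B\max_i\hat G_{\lambda,i}^+$.

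- **Price elimination.** Let $\hat{\mathbb P}$ be the empirical law of these $n_k$ new contexts. The set $W_{k+1}$ consists of the $\lambda\in W_k$ that pass all three tests:
$$\begin{aligned}\hat J_\lambda&\ge\max_{\lambda'\in W_k}\hat J_{\lambda'}-C_2s_k^\alpha,\\ \hat{\mathbb P}(\pi_{k+1,\lambda}\ne\pi_{k,\lambda})&\le C_2s_k^\alpha,\\ \hat{\mathbb P}(\hat\Delta_{k+1,\lambda}\le3s_{k+1})&\le C_2s_k^\alpha.\end{aligned}\tag{3}$$

Finally, play $\pi_{k^*,\lambda}$ for any $\lambda\in W_{k^*}$. The procedure stops whenever round $T$ is reached. If some $W_k$ is empty, it plays arbitrarily.

The design addresses two difficulties.

- **Near-ties are expensive.** Choosing the wrong action at a near-tie barely changes the index. It can still change the reward and the costs by a constant, and no cost model is available to correct this. The learner therefore resolves near-ties at successively finer scales.
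- **The price may be unidentifiable.** Many prices can induce almost the same policy while placing their near-ties on different contexts. The learner keeps all of them and lets them share exploration.

## 4. Theoretical Results

**Theorem 1.** Under Assumptions 1–3, PE2D uses $T^{O(m)}$ arithmetic operations and oracle calls. The policies $p_t$ that it plays satisfy
$$\max\{\mathcal R(T),\mathcal V(T)\}\le\mathbb E\sum_{t=1}^T\ell(p_t)\lesssim T^\theta U^{1-\theta}\log^3T.$$
Moreover, $\theta=\theta_*$ if $A=2$ or $m\ge2\alpha+1$.

For the lower bounds, let $\chi_S(\xi)=\prod_{i\in S}\xi_i$. A *planted sample* is a pair $(\xi,\omega)$ with $\xi$ uniform on $\{\pm1\}^d$, $\omega\in\{\pm1\}$ and $\mathbb E[\omega|\xi]=\chi_S(\xi)/2$. In a *null sample*, $\omega$ is an independent uniform sign. We use the standard decision form of LPN (Blum et al., 1993).

**Assumption 4 (LPN).** Let $S\subseteq[d]$ be uniformly random and hidden. No randomized polynomial-time algorithm distinguishes independent planted samples from null samples with advantage $1/\mathrm{poly}(d)$ for infinitely many $d$.

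**Theorem 2.** Suppose Assumption 4 holds. Fix $A\ge2$, $m\ge1$ and $\alpha,\delta,D>0$. There is an explicit sequence of horizons $T\to\infty$, context laws, finite classes $\mathcal H$ and polynomial-time oracles, with $\log|\mathcal H|\le U\le T^\delta$, such that the following holds.

Every algorithm running in time polynomial in $T$ has, for all large $T$ in the sequence,
$$\mathcal R(T)>U^DT^{\theta_*-\delta}$$
on some instance satisfying Assumptions 1–3 with $L^*\in\mathcal H$, $\Lambda=2m$ and $C_0$ independent of $T$. The algorithm may know the class and the context law, and its violation is unrestricted.

The next bound follows from known techniques. It shows that the obstruction above $\sqrt T$ is computational.

**Proposition 3.** Suppose Assumption 2 holds with $L^*\in\mathcal H$ and $2\le|\mathcal H|<\infty$. An algorithm that enumerates $\mathcal H$ has $\max\{\mathcal R(T),\mathcal V(T)\}\lesssim\sqrt{T\log|\mathcal H|}$.

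**Theorem 4.** Suppose Assumption 4 holds and fix $\delta>0$. No algorithm with running time $\mathrm{poly}(m,T)$ guarantees $\mathcal R(T)\le\mathrm{poly}(m)T^{1-\delta}$. This holds even when $A=2$, $\Lambda=1$, $L^*$ lies in a known $m$-dimensional linear class, and $\Delta(x)\ge1/(m(m+1))$ for every $x$.

**Remark 5.** With two actions, and under LPN, polynomial-time algorithms attain the exponent $1/2$ exactly when $\alpha\ge(m+3)/2$. As $\alpha\to0$ we have $\theta_*\to1$. So without a margin condition, no polynomial-time algorithm has an exponent below one.

**Remark 6.** For $\alpha=1$ and $m\ge3$, the barrier has the exponent $3/4$ conjectured by Guo and Liu (2024). Theorem 2 does not prove their conjecture, since their learner has oracles for $f$ and $g$ themselves. Our tightness claim concerns only the exponent of $T$. For $A\ge3$ and $m<2\alpha+1$, our two bounds can differ.

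Throughout the analysis, $\lambda^\circ\in W_0$ is a grid point with $\|\lambda^\circ-\lambda^*\|_1\le1/T$.

### 4.1. A Key Lemma: One Model for All Prices

Regressions at different prices have different labels, so their losses cannot be compared. We instead build one vector predictor that competes with each regression on its own labels. The method is defensive forecasting with expert-specific losses, due to Chernov and Vovk (2009).

**Lemma 7.** From $n\le T$ independent rounds of a policy $p$, one can compute a model $\hat y$ such that, with probability at least $1-2T^{-2}$,
$$n\,\mathbb E_x\sum_ap(a|x)\big(\hat L_{\lambda^\circ}(x,a)-L^*(x,a)\big)^2\lesssim U.$$

**Proof.** For each $\lambda\in W_0$, run a fresh oracle on the labels $\langle w_\lambda,y_t\rangle$. Call its predictors $h_{t,\lambda}$. Put $\eta=1/(36B^2)$ and $q_{1,\lambda}=1$. Define
$$v_t(x,a)\in\operatorname*{arg\,min}_{v\in[-1,1]^{1+m}}\sum_\lambda q_{t,\lambda}\big(\langle w_\lambda,v\rangle-h_{t,\lambda}(x,a)\big)^2.$$
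Evaluating at $(x_t,a_t)$, set
$$u_\lambda=\langle w_\lambda,v_t\rangle-h_{t,\lambda},\qquad e_\lambda=\langle w_\lambda,v_t-y_t\rangle.$$
At price $\lambda$, the square loss of $v_t$ exceeds that of the oracle by
$$Z_{t,\lambda}=e_\lambda^2-(e_\lambda-u_\lambda)^2=2u_\lambda e_\lambda-u_\lambda^2.$$
Update $q_{t+1,\lambda}=q_{t,\lambda}\exp(\eta Z_{t,\lambda})$, and output $\hat y=n^{-1}\sum_tv_t$.

We have $|Z_{t,\lambda}|\le6B|u_\lambda|\le12B^2$. Since $\exp(z)\le1+z+z^2$ for $|z|\le1$,
$$\exp(\eta Z_{t,\lambda})\le1+2\eta u_\lambda e_\lambda.$$
First-order optimality of $v_t$, tested against $y_t$, gives $\sum_\lambda q_{t,\lambda}u_\lambda e_\lambda\le0$. So the total weight never increases, and for every $\lambda$,
$$\sum_tZ_{t,\lambda}\le\eta^{-1}\log|W_0|.\tag{4}$$

Let $Y_t=\langle w_{\lambda^\circ},y_t\rangle$. For a function $\phi$ bounded by $B$ and fixed before round $t$, put
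$$X_t(\phi)=(\phi(x_t,a_t)-Y_t)^2-(L_{\lambda^\circ}(x_t,a_t)-Y_t)^2.$$
Its conditional mean is $\mathcal E(\phi)=\mathbb E_{x,\,a\sim p}(\phi-L_{\lambda^\circ})^2$. It is bounded by $4B^2$, and its conditional second moment is at most $16B^2\mathcal E(\phi)$. Therefore
$$\mathbb E_t\exp(\pm\eta X_t(\phi))\le\exp\big(\pm\eta\mathcal E(\phi)+\tfrac\eta2\mathcal E(\phi)\big).$$

Write $\phi_t=\langle w_{\lambda^\circ},v_t\rangle$. By Markov's inequality, with probability at least $1-2T^{-2}$,
$$\sum_tX_t(\phi_t)\ge\tfrac12\sum_t\mathcal E(\phi_t)-\tfrac2\eta\log T,\qquad \sum_tX_t(h^*)\le\tfrac32n\mathcal E(h^*)+\tfrac2\eta\log T.$$
By (4) and Assumption 1, $\sum_t(X_t(\phi_t)-X_t(h^*))\lesssim U$. By Assumption 2, $n\mathcal E(h^*)\lesssim U$. Hence $\sum_t\mathcal E(\phi_t)\lesssim U$. Jensen's inequality and $\|L_{\lambda^\circ}-L^*\|_\infty\le1/T$ finish the proof. ∎

Polynomial precision suffices here. A relative error of $1/T$ in each weight update and optimality condition changes the final weight bound by a constant factor.

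### 4.2. Sharing Exploration among Prices

**Lemma 8.** Given a model, a nonempty $W\subseteq W_0$ and $u\in(0,1]$, one can construct a policy $\rho$ with the following properties.

1. If $\hat\Delta_\lambda(x)\le2u$ for some $\lambda\in W$, then $\rho(a|x)\gtrsim u^\beta$ for every $a$.
2. Suppose $K\ge1$, and every $\lambda\in W$ satisfies $\ell(\pi_\lambda)\le Ku^\alpha$ and $\mathbb P(\hat\Delta_\lambda\le3u)\le Ku^\alpha$. Then $\ell(\rho)\lesssim Ku^\alpha$.

**Proof.** If $\beta=\alpha$, take any $\lambda\in W$. Play uniformly with probability $u^\alpha$ and follow $\pi_\lambda$ otherwise. Both claims are immediate.

Now suppose $\beta<\alpha$. Let $\tilde\pi_\lambda$ play uniformly when $\hat\Delta_\lambda(x)\le3u$ and follow $\pi_\lambda$ elsewhere. We take $\rho$ to be the average of $\tilde\pi_v$ over a set $V\subseteq W$ with $|V|\lesssim u^{-\beta}$. Claim 2 follows from convexity and the Lipschitz property of $\ell$. For claim 1, it suffices to find, for each $a$, some $v\in V$ with $\tilde\pi_v(a|x)\ge1/A$.

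If $A\ge3$, let $V$ be a $u/2$-net of $W$ in $\ell_1$, of size $O(u^{-m})$. The gap is $2$-Lipschitz in the price, so the net point nearest to $\lambda$ has gap at most $3u$.

If $A=2$, we use the construction of Dudley (1974) and Bronshtein and Ivanov (1975). Put $r^2=u/\sqrt m$. Take an $r$-net of the Euclidean sphere of radius $2B$ in $\mathbb R^m$, of size $O(u^{-(m-1)/2})$. For each net point, put a nearest point of $W$ into $V$.

Fix $\lambda\in W$ and a unit vector $e$. The ray from $\lambda$ in direction $e$ meets the sphere at $\lambda+te$ with $t\ge B$. Let $z$ be a net point within distance $r$ of this point, and let $v\in V$ be the point selected for $z$. From $\|z-v\|\le\|z-\lambda\|$ we obtain
$$\|v-\lambda\|^2\le2\langle z-\lambda,v-\lambda\rangle\le2t\langle e,v-\lambda\rangle+2r\|v-\lambda\|.$$
Consequently $\langle e,\lambda-v\rangle\le r^2/(2t)\le r^2/2$.

Let $a'$ be the other action. The function $\psi(\lambda)=\hat L_\lambda(x,a)-\hat L_\lambda(x,a')$ is affine, and its gradient has norm at most $2\sqrt m$. Taking $e$ along the gradient gives $v\in V$ with
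$$\psi(v)\ge\psi(\lambda)-u\ge-3u.$$
At this price, either $a$ is greedy or the gap is at most $3u$. In both cases $\tilde\pi_v(a|x)\ge1/2$. ∎

### 4.3. Regret and Constraint Violation Bound

The next lemma is proved in Appendix A.

**Lemma 9.** With probability $1-O(T^{-2}\log T)$, the following holds for every $k\le k^*$ that the algorithm reaches. We have $\lambda^\circ\in W_k$, and every $\lambda\in W_k$ satisfies
$$\ell(\pi_{k,\lambda})\lesssim s_k^\alpha,\qquad\mathbb P(\hat\Delta_{k,\lambda}\le3s_k)\lesssim s_k^\alpha.\tag{5}$$
The constants do not depend on $k$.

**Proof of Theorem 1.** The first inequality follows from (2). The second is trivial if $\bar U\ge T$, so assume $\bar U<T$.

On the event of Lemma 9, Lemma 8 gives $\ell(\rho_k)\lesssim s_k^\alpha$. The policy $\sigma_k$ mixes surviving greedy policies with the uniform policy, which has weight $A/(A+M)\le As_k^\alpha$. So $\ell(\sigma_k)\lesssim s_k^\alpha$ as well.

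Since $\kappa\ge\alpha$,
$$n_ks_k^\alpha\lesssim\bar Us^{-\alpha}s_k^{\alpha-\kappa}\le\bar Us^{-\kappa}.$$
By convexity, stage $k$ has total loss $O((k+1)\bar Us^{-\kappa})$. The final phase has loss $O(Ts^\alpha)$, and the failure event contributes $O(1)$. Therefore
$$\mathbb E\sum_t\ell(p_t)\lesssim\bar Us^{-\kappa}\log^2T+Ts^\alpha\lesssim T^\theta U^{1-\theta}\log^3T.$$

One evaluation of a model uses at most $T|W_0|$ stored oracle predictors and $T$ quadratic programs of fixed dimension. All other steps are searches over $W_0$ and the nets. This gives the running time. ∎

### 4.4. The Computational Barrier

The proof of Theorem 2, in Appendix B, reverses the geometry of Lemma 8. Ignore factors polynomial in the LPN dimension. We place about $s^{-\beta_*}$ candidate prices on a paraboloid. Each has its own region of contexts, of mass $s^\alpha$, on which its index is nearly tied.

In one region, a hidden majority rule earns a constant amount per context. The rewards and costs reveal this rule through a noisy parity, which an efficient learner cannot use. The index reveals it through a linear signal of size $s$, which takes about $s^{-2}$ costly trials to detect. An efficient learner must pay either $s^{-2-\beta_*}$ to examine the regions or $Ts^\alpha$ for missing the good one. Balancing the two gives the exponent.

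## 5. Conclusion

For a finite class and a bounded price, a model of the optimal index suffices for $\sqrt T$ regret and violation. Under a margin condition it also permits polynomial-time learning for fixed $m$. Assuming LPN, the best polynomial-time exponent is $\theta_*$ when there are two actions or at least $2\alpha+1$ constraints. The remaining cases with three or more actions, the optimal dependence on $U$, and adaptation to an unknown $\alpha$ are left open.

## Appendix A. Proof of Lemma 9

We use induction on $k$ with one additional claim. There are sets $\emptyset=E_0\subseteq E_1\subseteq\cdots$ such that, for $k\ge1$, we have $\mathbb P(E_k)\le ks^\alpha/k^*$ and
$$\max_a|\hat L_{k,\lambda^\circ}(x,a)-L^*(x,a)|\le\tfrac14\max\{\Delta(x),s_k\}\quad\text{for }x\notin E_k.\tag{6}$$
For $k=0$, all claims hold because $s_0=1$ and $\ell$ is bounded. Assume they hold through $k$, and condition on the history before stage $k$.

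**Accuracy of the next model.** Write $\mathrm{err}=\hat L_{k+1,\lambda^\circ}-L^*$. Lemma 7 gives
$$\mathbb E_x\sum_a\sum_{j\le k}n_j\rho_j(a|x)\,\mathrm{err}(x,a)^2\lesssim U.\tag{7}$$
Fix $x\notin E_k$. Let $j$ be the largest index in $\{1,\dots,k\}$ with $\Delta(x)\le s_j$, or $j=0$ if there is none. Then $s_j\le2\max\{\Delta(x),s_{k+1}\}$.

If $j\ge1$, (6) gives $\hat\Delta_{j,\lambda^\circ}(x)\le2s_j$. Since $\lambda^\circ\in W_j$, Lemma 8 gives $\rho_j(a|x)\gtrsim s_j^\beta$ for all $a$. This also holds for $j=0$, because $\rho_0$ is uniform. Using $\kappa\ge2+\beta$,
$$n_j\rho_j(a|x)\gtrsim\bar Us^{-\alpha}s_j^{-2}.$$

If (6) fails at $x$ for $k+1$, some action has $|\mathrm{err}(x,a)|>s_j/8$. The integrand in (7) is then at least a constant times $\bar Us^{-\alpha}$. By Markov's inequality, such contexts have mass $O(s^\alpha/(C_1\log T))$. This is at most $s^\alpha/k^*$ for large $C_1$. Adding them to $E_k$ defines $E_{k+1}$.

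**Consequences at $\lambda^\circ$.** Let $1\le j\le k+1$. If $x\notin E_j$ and $\Delta(x)>s_j$, then (6) shows that the estimated greedy action is correct and that $\hat\Delta_{j,\lambda^\circ}(x)\ge\Delta(x)/2$. Assumption 3 gives
$$\begin{aligned}\mathrm{dist}(\pi_{j,\lambda^\circ},\pi^*)&\le(1+C_0)s_j^\alpha,\\ \mathbb P(\hat\Delta_{j,\lambda^\circ}\le3s_j)&\le(1+6^\alpha C_0)s_j^\alpha.\end{aligned}\tag{8}$$
Both bounds are trivial for $j=0$.

**Accuracy of the evaluations.** Note that $n_k\ge\bar Us_k^{-2\alpha}$ and $\bar U\ge C_1\log^2T$. For each $x$, summing a harmonic series for each action gives
$$\sum_{i=1}^M\frac1{N_{i-1}(x,\pi_{k,\lambda_i}(x))}\le A(1+\log M).$$
Put $\varphi_\lambda(x)=1/N_M(x,\pi_{k,\lambda}(x))$. The counts increase with $i$, and each $\lambda_i$ is a maximizer. So every $\varphi_\lambda$ with $\lambda\in W_k$ has empirical mean at most $A(1+\log M)/M$ on the estimation batch.

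Before that batch is drawn, there are at most $|W_0|^{M+1}$ possibilities for these functions, each with values in $[0,1]$. Apply the multiplicative Chernoff bound and a union bound. With probability at least $1-T^{-2}$,
$$\mathbb E\varphi_\lambda\le\frac{2A(1+\log M)}M+\frac{8\log(|W_0|^{M+1}T^2)}{n_k}\lesssim\frac{\log T}M.$$

Each coordinate of an importance-weighted observation is unbiased and bounded by $A+M$. Its second moment is at most $(A+M)\mathbb E\varphi_\lambda\lesssim\log T$. By Bernstein's inequality, with probability at least $1-T^{-2}$, all coordinates of all $(\hat F_\lambda,\hat G_\lambda)$ have error
$$O\Big(\frac{\log T}{\sqrt{n_k}}+\frac{M\log T}{n_k}\Big).$$
This is at most $s_k^\alpha$ for large $C_1$.

The evaluation contexts are independent of $\hat y_{k+1}$. By Hoeffding's inequality, all empirical probabilities in (3) also have error at most $s_k^\alpha$, with probability at least $1-T^{-2}$.

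**The tests.** The score $\hat J_\lambda$ is within $(1+B)s_k^\alpha$ of $\nu^*-\ell(\pi_{k,\lambda})$. All losses are nonnegative, and (8) gives $\ell(\pi_{k,\lambda^\circ})\lesssim s_k^\alpha$. Thus $\lambda^\circ$ passes the first test for large $C_2$. It passes the other two by (8).

Now let $\lambda$ pass all three tests. Comparing its score with that of $\lambda^\circ$ gives $\ell(\pi_{k,\lambda})\lesssim s_k^\alpha$. The second test and the Lipschitz property give $\ell(\pi_{k+1,\lambda})\lesssim s_k^\alpha=2^\alpha s_{k+1}^\alpha$. The third test gives the other half of (5).

These constants come from (3) and (8) alone, so they do not accumulate. A union bound over the $O(\log T)$ stages completes the proof. ∎

## Appendix B. Proof of Theorem 2

It suffices to use two actions, $0$ and $1$. Any further action is given reward $-1$ and the costs of action $0$.

**The case $\theta_*=1/2$.** This case is standard and unconditional (see Foster et al., 2021). Take $K=\lceil\sqrt T\rceil$ equally likely contexts and zero costs. Action $0$ pays $0$. Action $1$ pays $-1$, except in at most one context, where it pays $1$. The gap is $1$ and $|\mathcal H|=K+1$, so exponential weights gives $U=O(\log T)$.

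Suppose the regret is at most $K/2$ when no context is special. Then in some context, action $1$ is never tried with probability at least $1/2$. Making that context special preserves this probability. The context appears at least $T/(2K)$ times with probability $1-o(1)$, so the regret is $\Omega(\sqrt T)$.

From now on write $\beta=\beta_*$, and assume $\theta_*=(2+\beta)/(2+\alpha+\beta)>1/2$. By continuity, we may increase $\alpha$ slightly and assume it is rational.

**Parity and majority.** Let $d\equiv2\pmod 8$ and $|S|=k=d/2$. Put $\mathrm{Maj}_S(\xi)=\mathrm{sign}\sum_{i\in S}\xi_i$. For $i\in S$, averaging over $\xi_i$ leaves only the event that the other $k-1$ signs tie. On this event their product is $(-1)^{(k-1)/2}=1$. Hence
$$\mathbb E[\chi_S\mathrm{Maj}_S]=\mathbb E[\xi_i\mathrm{Maj}_S]=\gamma:=\binom{k-1}{(k-1)/2}2^{1-k}.\tag{9}$$
We have $\gamma\ge1/d$, and $\gamma\to0$ as $d\to\infty$.

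**Parameters.** For a large constant integer $Q$, set
$$s=d^{-Q},\qquad T=\lceil s^{-(2+\alpha+\beta)}\rceil,\qquad M=\lfloor s^{-2}d^{-4-\alpha}\rfloor,\qquad c=\frac1{16m}.$$
Let $p$ be the power of two in $((\gamma s)^\alpha/2,(\gamma s)^\alpha]$, and put $b=cp\gamma/2$.

For $m\ge2$, let $J=\lceil s^{-\beta/(m-1)}\rceil$ and $Z=\{0,1/J,\dots,(J-1)/J\}^{m-1}$. For $m=1$, let $Z$ consist of the empty vector. In both cases $K=|Z|\asymp s^{-\beta}$, and $Kp\le1$ for large $d$.

For $z\in Z$, define a price and two outcome vectors, with the reward coordinate first:
$$\lambda(z)=(z,\ m-\|z\|^2),\qquad v_z=(-m-\|z\|^2;\ -2z,\ -1),\qquad u_z=(2m;\ 2z,\ 2).$$
The price is nonnegative and has $\ell_1$ norm at most $2m$. Direct computation gives
$$\langle w_{\lambda(z')},v_z\rangle=-\|z-z'\|^2,\qquad\langle w_{\lambda(z)},u_z\rangle=0,\qquad v_z+u_z=(m-\|z\|^2;\ 0,\ 1).\tag{10}$$

**Instances.** Each region $z\in Z$ has probability $p$. Its contexts are $(z,\xi)$, with $\xi$ uniform on $\{\pm1\}^d$. The remaining probability is on one context $\bot$.

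Each round has an unobserved sign $\omega$. Given the context, the action and $\omega$, the coordinates of $y_t$ are independent signs. Let $e_0$ be the reward direction and put $y^0=(0;0,-b)$. Under action $0$ the mean is $y^0$. Under action $1$ it is $y^0-ce_0$ at $\bot$, and
$$y^0+c\,(\gamma v_z+2\omega u_z)\quad\text{at }(z,\xi).\tag{11}$$

We use three kinds of environment.

- In $I_0$, the sign $\omega$ is independent and uniform.
- $I'_{z^*,S}$ is the same, except that $\mathbb E[\omega|\xi]=\chi_S(\xi)/2$ in region $z^*$.
- $I_{z^*,S}$ is obtained from $I'_{z^*,S}$ by adding $c\gamma s(\sum_{i\in S}\xi_i)e_0$ to (11) in region $z^*$.

All conditional means lie in $[-1/2,1/2]$. The primed environments are used only for comparison.

**Optimal prices.** In $I_0$, action $0$ is feasible and has the highest reward everywhere. Thus $\lambda^*=0$ and $\nu^*=0$. Each play of action $1$ adds at least $c\gamma$ to the regret.

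In $I_{z^*,S}$, consider the price $\lambda(z^*)$. By (10), the index of action $1$ minus that of action $0$ equals
$$-c\ \text{ at }\bot,\qquad-c\gamma\|z-z^*\|^2\ \text{ for }z\ne z^*,\qquad c\gamma s\sum_{i\in S}\xi_i\ \text{ for }z=z^*.\tag{12}$$
The greedy policy plays $1$ exactly when $z=z^*$ and $\mathrm{Maj}_S(\xi)=1$. By (9), its mean outcome is
$$y^0+b\,(v_{z^*}+u_{z^*})+cp\gamma s\,\mathbb E\Big(\sum_{i\in S}\xi_i\Big)^+e_0.$$
By (10), all its costs are zero and its reward is at least $b$. A policy that maximizes the Lagrangian and has zero costs is optimal. So $\lambda(z^*)$ is an optimal multiplier and $\nu^*\ge b$.

**Margin condition.** The size of $S$ is odd, and $J^{-2}\gtrsim s$ when $m\ge2$. So all gaps in (12) are at least a constant times $\gamma s$.

Consider a threshold $t=c\gamma t'<c$ with $t'\gtrsim s$. Only regions with $\|z-z^*\|^2\le t'$ can have a gap of at most $t$. If $t'\le1$, their number is
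$$O\big(1+K(t')^{(m-1)/2}\big)\lesssim(t'/s)^\beta\lesssim(t'/s)^\alpha.$$
If $t'>1$, their number is at most $K\lesssim(t'/s)^\alpha$. Multiplying by $p$ gives mass $O(t^\alpha)$.

In $I_0$, all gaps are at least $c\gamma$, the gap at $\bot$ is $c$, and $Kp\lesssim\gamma^\alpha$. The same bound follows. Thresholds $t\ge c$ are covered by taking $C_0\ge c^{-\alpha}$.

**An efficient oracle.** Let $\mathcal H$ consist of the optimal indices of $I_0$ and of all $I_{z^*,S}$. Then $|\mathcal H|\le K2^d+1$. For fixed $z^*$, these indices lie in a known linear class of dimension $d+1$. Its features are one fixed function and the $d$ functions $\mathbf 1\{a=1,z=z^*\}\xi_i$.

Features, labels and parameter norms are bounded. The clipped forecaster of Vovk (2001) and Azoury and Warmuth (2001) therefore has square-loss regret $O(d\log T)$ on each such class. Combining these $K$ forecasters and the index of $I_0$ by exponential weights adds $O(\log(K+1))$. This gives a polynomial-time oracle, and we may take $\log|\mathcal H|\le U=O(d\log T)$.

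Choose $Q$ so large that, for large $d$,
$$U\le T^\delta,\qquad R:=U^DT^{\theta_*-\delta}\le T^{\theta_*}d^{-7-\alpha},\qquad Q\ge4+\alpha.$$
Since $T^{\theta_*}\asymp s^{-2-\beta}$, we have $KM\asymp T^{\theta_*}d^{-4-\alpha}$ and $Tp\gamma\gtrsim T^{\theta_*}d^{-1-\alpha}$. Consequently
$$R+M+\sqrt{Tp}=o(Tp\gamma),\qquad\frac R{c\gamma KM}=O(d^{-2})=o(\gamma).\tag{13}$$

**Low regret forces different behaviour.** Suppose a polynomial-time algorithm has regret at most $R$ on $I_0$ and on all $I_{z^*,S}$, for infinitely many $d$. Let $H_z$ be the event that it plays action $1$ more than $M$ times in region $z$.

In $I_0$, the expected number of plays of action $1$ is at most $R/(c\gamma)$. By (13),
$$\frac1K\sum_z\Pr_{I_0}(H_z)=o(\gamma).\tag{14}$$

In $I_{z^*,S}$, only action $1$ in region $z^*$ can have positive mean reward, and that mean is at most $1$. The number $n^*$ of visits to the region is binomial with parameters $T$ and $p$. The expected total reward is therefore at most
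$$M+\mathbb E[n^*\mathbf 1_{H_{z^*}}]\le M+\sqrt{Tp}+Tp\Pr(H_{z^*}).$$
It is also at least $Tb-R$. By (13), $\Pr_{I_{z^*,S}}(H_{z^*})\ge c\gamma/3$ for large $d$.

Next compare $I_{z^*,S}$ with $I'_{z^*,S}$. Include the hidden signs in the history. Stop at round $T$, or just before the outcome of the $(M+1)$-st play of action $1$ in region $z^*$. The stopped history determines $H_{z^*}$.

The two laws differ in at most $M$ reward observations. Each is a sign with mean in $[-1/2,1/2]$, shifted by at most $c\gamma sd$. Each therefore contributes at most $(\gamma sd)^2$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the two probabilities of $H_{z^*}$ differ by at most $\gamma sd\sqrt M\le\gamma/d$. Hence, for large $d$,
$$\Pr_{I'_{z^*,S}}(H_{z^*})\ge c\gamma/4\quad\text{for all }z^*\text{ and all }S\text{ of size }d/2.\tag{15}$$

**The distinguisher.** Choose $z^*$ uniformly and simulate the algorithm using (11). Take $(\xi,\omega)$ from the unknown sample source in region $z^*$, and generate null samples elsewhere. This requires no knowledge of $S$. A null source produces $I_0$, and a planted source produces $I'_{z^*,S}$.

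Repeat the simulation $d^2$ times with fresh samples and fresh $z^*$. Accept if $H_{z^*}$ occurs in at least a fraction $c\gamma/8$ of the runs. By (14), (15) and the Chernoff bound, the test accepts a null source with probability $e^{-\Omega(d)}$. It accepts a planted source with $|S|=d/2$ with probability $1-e^{-\Omega(d)}$.

A uniform $S$ has size $d/2$ with probability at least $1/(d+1)$. The advantage is therefore $\Omega(1/d)$. The running time is polynomial in $d$, contradicting Assumption 4. ∎

## Appendix C. Proof of Proposition 3

The proof uses that $L^*$ has a unique maximizing action almost surely. Assumption 3 guarantees this for any $\alpha$. The proposition and the enumeration row of Table 1 are claimed only under this condition, which their statements omit. It holds in all instances of Appendix B.

We use the primal–dual scheme of Slivkins et al. (2023). Run exponential weights on the prices $\{0,Be_1,\dots,Be_m\}$, where $e_i$ are the unit vectors of $\mathbb R^m$. The gain of a price $\lambda$ is $\langle\lambda,c_t\rangle$. Let $\lambda_t$ be the mean price. The regret bound for exponential weights gives
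$$\mathbb E\sum_t\langle\lambda_t,c_t\rangle\ge B\,\mathcal V(T)^+-O(\sqrt T).$$

Run Exp4 on the greedy policies of $\mathcal H$, with payoff $r_t-\langle\lambda_t,c_t\rangle$. Its expected regret against any fixed one of these policies is $O(B\sqrt{AT\log|\mathcal H|})$ (Auer et al., 2002). One of them is $\pi^*$. Since $\lambda_t$ is chosen before $x_t$, the conditional mean payoff of $\pi^*$ is at least $\nu^*$. Thus
$$\mathcal R(T)+B\,\mathcal V(T)^+\lesssim\sqrt{T\log|\mathcal H|}.$$
Assumption 2 gives $\mathcal R(T)\ge-\Lambda\mathcal V(T)^+$. As $B-\Lambda=1$, both bounds follow. ∎

## Appendix D. Proof of Theorem 4

Let $m=d\equiv2\pmod8$ and $|S|=k=d/2$. Use actions $a\in\{\pm1\}$ and put $c=1/(4(d+1))$.

To generate a round, draw a sample $(\xi,\omega)$ and a hidden uniform index $j\in\{0,\dots,d\}$. If $j\ge1$, multiply both $\xi_j$ and $\omega$ by the same independent uniform sign. Call the resulting pair $(x,\omega')$. Show the context $x$, and return the reward and costs
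$$r_t=\tfrac12a\omega'\mathbf 1\{j=0\},\qquad c_{t,i}=\tfrac12a\omega'\mathbf 1\{j=i\}-c\,ax_i.$$

The context is uniform and independent of $j$. For a planted source, $\mathbb E[\omega'|x,j]$ equals $\chi_S(x)/2$ when $j\in S\cup\{0\}$ and is zero otherwise. Therefore
$$f(x,a)=c\,a\chi_S(x),\qquad g_i(x,a)=c\,a\big(\mathbf 1\{i\in S\}\chi_S(x)-x_i\big).$$

At the price $\lambda^*=\mathbf 1_S/k$, the index is $(c/k)\,a\sum_{i\in S}x_i$. It is linear in the features $ax_1,\dots,ax_d$, and its gap is at least $2c/k=1/(d(d+1))$. Its greedy policy is $\mathrm{Maj}_S$. By (9), this policy has zero costs and reward $c\gamma$. So $\lambda^*$ is an optimal multiplier and $\nu^*=c\gamma$.

Suppose the regret were at most $\mathrm{poly}(d)T^{1-\delta}$. For a large enough $T=\mathrm{poly}(d)$, the expected average reward would be at least $c\gamma/2$. Under a null source, every algorithm has expected reward zero. Averaging polynomially many independent runs separates these cases with error $e^{-\Omega(d)}$. As in Appendix B, this gives advantage $\Omega(1/d)$ for a uniform $S$, contradicting Assumption 4. ∎
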